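\documentclass[11pt]{article}
\usepackage[letterpaper, portrait, margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\setlist{nolistsep}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zv}{Z^{\mathrm{vec}}_F}
\newcommand{\Zp}{Z^{\mathrm{pt}}_F}
\newcommand{\rvS}{\rho^{\mathrm{vec}}_{\mathsf{S}}}
\newcommand{\rpS}{\rho^{\mathrm{pt}}_{\mathsf{S}}}
\newcommand{\rvQ}{\rho^{\mathrm{vec}}_{\mathsf{Q}}}
\newcommand{\rpQ}{\rho^{\mathrm{pt}}_{\mathsf{Q}}}

\title{{\bf Revenue Management Under Substitutable Choice with Few Price Changes: An Asymptotic Staircase Law}}
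\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who manages a network of resources can often open and close products at will, but can change prices only a few times.
Under the Markov chain choice model with exponential purchase probabilities, one price vector is known to be optimal in the fluid problem.
We ask how many are needed under an arbitrary substitutable choice model.
Consider the stationary fluid problem with $m$ resources, free control of availability, and at most $F$ price vectors.
As $m\to\infty$, the worst-case fraction of the dynamic pricing profit that the seller can keep tends to $1/L$ when $m^{1/L}\ll F\ll m^{1/(L-1)}$, for each fixed integer $L\ge2$.
It equals $(1+F/m)/2+o(1)$ when $\sqrt m\ll F\le m$.
The same limits hold if prices may change arbitrarily often among $F$ price points per product.
They also hold for $F$ price vectors if utilities are quasilinear and prices may be lowered as far as cost.
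When both of these changes are made, the staircase disappears: the fraction tends to $0$ for $F\ll\log m$, and equals $(1+F/m)/2+o(1)$ for $\log m\ll F\le m$.
In all four cases, guaranteeing a fixed fraction above one half requires $F$ of order $m$.
The worst cases are approached by finite mixtures of multinomial logit models.
\end{abstract}

\newpage

\section{Introduction}
\label{sec:introduction}

Prices and product availability are the two controls of revenue management, and they are not equally easy to use.
An airline can close an itinerary at any moment, while filing new fares is a slower process.
A seller in this position would like to know how much profit is lost by repricing only a few times and leaving the rest to availability control.

For the stationary fluid problem with $m$ resources, the following answers are available:
\begin{enumerate}[label=(\roman*)]
\item one price vector is optimal if the achievable sales rates form a convex set on which revenue is concave (see \cite{gallego1994,gallego1997});
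\item one price vector is optimal for joint price and assortment decisions with price bounds under the Markov chain (MC) choice model with exponential purchase probabilities (see \cite{kleywegt2022});
\item $m+1$ price vectors suffice under any choice model, by the counting of basic variables used in \cite{gallego2004} and \cite{liu2008}. Keeping the best $F$ of them retains a fraction $F/(m+1)$ of the profit.
\end{enumerate}
The first two answers do not extend to a market made up of several logit segments.
The third gives a vanishing guarantee unless $F$ is proportional to $m$.

This paper finds the exact limit of the worst-case guarantee as $m\to\infty$, for every growth rate of $F$ outside certain critical orders.
We assume that demand is stationary and \emph{substitutable}, meaning that closing one product never lowers the demand for another.
We consider two restrictions on the seller.
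With $F$ \emph{price vectors}, the seller reprices the catalog at most $F-1$ times.
With $F$ \emph{price points}, the seller reprices as often as desired, but each product takes at most $F$ different prices.
Availability is unrestricted in both cases.
We also single out \emph{quasilinear} instances, in which each customer has the same price sensitivity for all products, and prices may be lowered as far as cost.

Table~\ref{tab:results} gives the results; $a\ll b$ means $a/b\to0$.
In three of the four cases, the guarantee is a staircase.
If $F=\lfloor m^{\alpha}\rfloor$, where $0<\alpha<1$ and $1/\alpha$ is not an integer, then the worst-case fraction tends to
\[
\frac{1}{\lceil 1/\alpha\rceil}.
\]
Thus $m^{0.51}$ price vectors secure half of the dynamic pricing profit in the limit, and $m^{0.99}$ secure no more.
In the fourth case, the guarantee already rises from $0$ to $1/2$ as $F$ passes $\log m$.
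In every case, it exceeds $1/2$ by a fixed amount only when $F$ is of order $m$.

\begin{table}[h]
\centering
{\small
\begin{tabular}{l||c|c||c|c}
\hline
 & \multicolumn{2}{c||}{Substitutable} & \multicolumn{2}{c}{Quasilinear}\\
Range of $F$ & Vectors & Points & Vectors & Points\\
\hline\hline
$F\ll\log m$ & $0$ & $0$ & $0$ & $0$\\
$\log m\ll F= m^{o(1)}$ & $0$ & $0$ & $0$ & $1/2$\\
$m^{1/L}\ll F\ll m^{1/(L-1)}$, \ $L\ge2$ fixed & $1/L$ & $1/L$ & $1/L$ & $1/2$\\
$F/m\to\beta\in(0,1]$ & $(1+\beta)/2$ & $(1+\beta)/2$ & $(1+\beta)/2$ & $(1+\beta)/2$\\
\hline
\end{tabular}
}
\caption{Limit, as $m\to\infty$, of the worst-case fraction of the fluid dynamic pricing profit that can be earned with $F$ price vectors or with $F$ price points per product.}
\label{tab:results}
\end{table}

The worst case is taken over instances with any number of products.
Our hard instances are finite mixtures of multinomial logit (MNL) models, with upper price bounds and widely separated price scales.
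We do not determine the limit when $F$ is of order exactly $m^{1/L}$ for some $L\ge2$ or, in the last column, of order exactly $\log m$.

Our starting point is the constant price theorem of \cite{kleywegt2022}.
We use their comparison between time-varying prices and fixed prices with time-varying assortments, but their convexity argument is not available for general choice models.
We instead group the sales of a dynamic plan by how concentrated they are in time.
Each group can be recovered from a random sample of the plan's offers, and the sampled offers can be merged into few price vectors.
The number of groups gives the height of the step.

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:model} defines the choice models.
Section~\ref{sec:network} formulates the problem and establishes the first three columns of Table~\ref{tab:results}.
Section~\ref{sec:points} establishes the last column.
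Section~\ref{sec:random} shows that the fluid values are the large-volume limits of the stochastic problems, even for adaptive policies.
Section~\ref{sec:conclusion} lists what remains open.

\section{Related Literature}
\label{sec:literature}

\emph{\underline{Network Revenue Management \& Constant Prices}:}
\cite{gallego1994,gallego1997} used a fluid problem to show that fixed prices are asymptotically optimal under regularity conditions on demand.
\cite{gallego2004} and \cite{liu2008} developed the corresponding linear program for assortment decisions.
Concavity of revenue in the sales rates is known for several choice models; see \cite{li2011} for MNL and nested logit models.
For the MC model, \cite{feldman2017} treated assortments, \cite{dong2019} treated prices, and \cite{kleywegt2022} treated both together.
\cite{ma2021} studied calendars of prices and assortments that are fixed in advance, under the substitutability assumption of \cite{golrezaei2014}.
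Such a calendar is restricted in its adaptivity, and may contain many price vectors.

\emph{\underline{Limited Price Changes and Short Price Lists}:}
\cite{chen2016} showed that few price adjustments can correct the random fluctuations around a fluid solution.
\cite{simchilevi2019} studied network revenue management with a budget on switches between price vectors, and related the budget needed for sublinear regret to the number of resources.
Our question is what fraction of the fluid value survives below such a budget when availability changes are free.
\cite{chakraborty2009} and \cite{dutting2016} compared static and dynamic posted prices under limited supply.
More recently, \cite{jin2026} bounded the revenue cost of a short price list for buyers with values and budgets, and \cite{huang2026} studied the number of prices needed in multi-unit combinatorial prophet inequalities.
To our knowledge, the positive limits in Table~\ref{tab:results} have not been determined before.

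\emph{\underline{Techniques}:}
We borrow three ideas.
First, sales can be reduced product by product by randomizing over smaller assortments; see the sub-assortment sampling of \cite{feng2022} and Lemma~4.1 of \cite{chawla2022}.
Second, prices can be rounded safely if more profitable products receive larger discounts; see \cite{chawla2007} and \cite{balcan2008} for this device, which is usually credited to Nisan.
In Section~\ref{sec:points} we apply it to margins over dual prices, and the passage to dual prices is like that in \cite{chawla2022}.
Third, hard instances can be built by letting cheap products divert the customers of much more expensive ones; see \cite{briest2008}, \cite{aouad2018} and, for mixtures of MNL models, \cite{desir2022}.

\section{Choice Models}
\label{sec:model}

Let $\J$ be a finite set of products.
We measure prices net of unit costs.
Product $j$ has a nonempty bounded set $\X_j\subseteq[0,\infty)$ of admissible prices.
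An \emph{offer} $(\A,x)$ consists of an assortment $\A\subseteq\J$ and a price vector $x\in\prod_j\X_j$.
A customer who sees this offer buys product $j$ with probability $P_j^{\A}(x)$.
This probability is zero for $j\notin\A$, and it does not depend on the prices of products outside $\A$.
We consider two classes of models.
\begin{enumerate}
\item The \emph{substitutable} class $\mathsf S$ consists of the models with
\[
P_j^{\A'}(x)\ \ge\ P_j^{\A}(x)\qquad\text{for all } x \text{ and all } j\in\A'\subseteq\A .
\]
\item The \emph{quasilinear} class $\mathsf Q$ consists of the models of the following form.
Each $\X_j$ is an interval $[0,\overline x_j]$.
A customer draws $v\in\mathbb R^{\J}$ from an arbitrary distribution, has utility $v_j-x_j$ for $j\in\A$ and utility $0$ for leaving, and takes the best option.
Ties are broken by a fixed priority order.
\end{enumerate}
Clearly $\mathsf Q\subseteq\mathsf S$.

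\begin{remark}
The class $\mathsf S$ contains all random utility models, and it contains the MC model.
In particular, it contains the finite mixtures of MNL models
\begin{equation}
\label{eqn:mixture}
P_j^{\A}(x)\ =\ \sum_{\tau}\pi_\tau\,
\frac{\exp(\alpha_{\tau j}-\beta_jx_j)}{1+\sum_{i\in\A}\exp(\alpha_{\tau i}-\beta_ix_i)},
\qquad j\in\A ,
\end{equation}
where $\pi_\tau$ is the probability of segment $\tau$ and $\beta_j>0$.
If all $\beta_j$ are equal and $\X_j=[0,\overline x_j]$, then (\ref{eqn:mixture}) belongs to $\mathsf Q$.
\end{remark}

Substitutability is used through the following known fact \citep{feng2022,chawla2022}.

\begin{lemma}
\label{lem:thin}
Consider a model in $\mathsf S$, an offer $(\A,x)$, and a vector $d$ with $0\le d\le P^{\A}(x)$.
Then $d$ is a convex combination of the vectors $P^{\A'}(x)$, $\A'\subseteq\A$.
\end{lemma}

\begin{proof}
Given $c\in\mathbb R^{\J}$, let $\A'=\{j\in\A:c_j>0\}$.
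Then $c\cdot P^{\A'}(x)\ge\sum_{j\in\A'}c_jP_j^{\A}(x)\ge c\cdot d$.
Hence no hyperplane strictly separates $d$ from the convex hull.
\end{proof}

\section{Network Revenue Management with Few Price Changes}
\label{sec:network}

Let $\mathcal R$ be a set of at most $m$ resources.
A sale of product $j$ uses $\phi_{rj}\ge0$ units of resource $r$, and $b_r>0$ units are available per arriving customer.
A \emph{plan} is a finite list of offers $(\A_k,x^k)$ with weights $w_k$, where $w_k$ is the fraction of customers who see offer $k$.
The remaining customers are offered nothing.
The choice-based problem with dynamic prices is
\begin{align}
Z\ :=\ \sup_{\text{plans}}\quad
& \sum_k w_k\sum_{j\in\J}x_j^k\,P_j^{\A_k}(x^k)
\tag{$\mathsf{CBP}$}\label{eqn:cbp}\\
\text{s.t.}\quad
& \sum_k w_k\sum_{j\in\J}\phi_{rj}\,P_j^{\A_k}(x^k)\ \le\ b_r &&\forall\ r\in\mathcal R\nonumber\\
& \sum_k w_k\ \le\ 1,\qquad w\ \ge\ 0.\nonumber
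\end{align}
Let $F\ge1$ be an integer.
Let $\Zv$ be the value of (\ref{eqn:cbp}) when the $x^k$ may include at most $F$ distinct vectors.
Such a plan can be run with $F-1$ repricings, by showing offers with the same price vector consecutively.
Let $\Zp$ be the value when, for each product $j$, the $x_j^k$ may include at most $F$ distinct numbers.
Then $\Zv\le\Zp\le Z$.
For $\mathsf C\in\{\mathsf S,\mathsf Q\}$, define
\[
\rho^{\mathrm{vec}}_{\mathsf C}(F,m)\ :=\ \inf\frac{\Zv}{Z},
\qquad
\rho^{\mathrm{pt}}_{\mathsf C}(F,m)\ :=\ \inf\frac{\Zp}{Z},
\]
where the infima are over all instances with a model in $\mathsf C$, at most $m$ resources, and $Z>0$.
These ratios satisfy
\begin{equation}
\label{eqn:order}
\rvS\ \le\ \min\{\rpS,\rvQ\}\ \le\ \max\{\rpS,\rvQ\}\ \le\ \rpQ .
\end{equation}
We determine the first three ratios in the following steps:
\begin{enumerate}
\item We show that sales with a similar degree of concentration can be recovered with few price vectors.
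\item We split an arbitrary plan into such parts, which bounds $\rvS$ from below.
\item We construct instances that give matching upper bounds.
\end{enumerate}

\subsection{Resampling a Plan}

Put $K:=m+1$.
For a fixed list of offers, (\ref{eqn:cbp}) is a linear program in $w$ with at most $K$ constraints besides nonnegativity.
Thus every feasible plan can be replaced by one with at most $K$ offers and no less profit.
In particular, all four ratios equal $1$ when $F\ge K$.
To prove a guarantee, it suffices to compare with an arbitrary feasible plan with at most $K$ offers, which we call the \emph{reference plan}.

To \emph{split at level} $\sigma>0$ means to replace each offer $k$ by $\lceil w_k/\sigma\rceil$ copies that share its weight equally.
The result has at most $K+1/\sigma$ offers, each of weight at most $\sigma$.
The following notation refers to the reference plan after splitting.

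Let $d_{jk}:=w_kP_j^{\A_k}(x^k)$.
Call $(j,k)$ a \emph{pair} if $x_j^kd_{jk}>0$.
Sums involving $d_{jk}$ range over pairs only, and products that occur in no pair are never offered.
Define
\[
d_j\ :=\ \sum_kd_{jk},\qquad
s_{jk}\ :=\ \frac{d_{jk}}{d_j},\qquad
\Pi(\cE)\ :=\ \sum_{(j,k)\in\cE}x_j^kd_{jk}
\]
for a set $\cE$ of pairs.
We call $s_{jk}$ the \emph{share} of the pair.
Write $\cE^c$ for the pairs outside $\cE$, and $\Pi$ for the total profit.
Any plan of total weight at most $1$ that sells at most $d_j$ of each product $j$ is feasible.

The next algorithm keeps a random sample of the offers and shows each of them to more customers.

\medskip
\begin{algorithm}[H]
\caption{Resampling}
\label{algo:resample}
\textbf{Input}: A set $\cE$ of pairs and a probability $p\in(0,1]$.

\textbf{Step 1}: Draw independent Bernoulli variables $\xi_k$ with mean $p$, one for each offer.

\textbf{Step 2}: Set
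\[
W=\sum_k\frac{\xi_kw_k}{p},\qquad
X_j=\sum_{k:(j,k)\in\cE}\frac{\xi_ks_{jk}}{p}+\sum_{k:(j,k)\in\cE^c}s_{jk},\qquad
\theta_j=\frac{1}{\max\{1,W,X_j\}}.
\]

\textbf{Step 3}: Give offer $k$ the weight $\xi_kw_k/(p\max\{1,W\})$.

\textbf{Step 4}: Use Lemma~\ref{lem:thin} to reduce the sales of product $j$ under offer $k$ to $\theta_j\xi_kd_{jk}/p$ if $(j,k)\in\cE$, to $\theta_j\xi_kd_{jk}$ if $(j,k)\in\cE^c$, and to zero otherwise.
\end{algorithm}
\medskip

\begin{lemma}
\label{lem:resample}
For a model in $\mathsf S$, Algorithm~\ref{algo:resample} returns a feasible plan.
Let $\eta\in(0,1]$.
Suppose that either $p=1$, or all weights $w_k$ and all shares of pairs in $\cE$ are at most $\eta p$.
Then $\E[\theta_j\mid\xi_k=1]\ge1-4\sqrt\eta$ for every pair $(j,k)$.
\end{lemma}

Sampled offers can share a price vector whenever they sell different products.
Coloring the offers at random, with one color for each price vector, gives the following.

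\begin{lemma}
\label{lem:color}
Consider a model in $\mathsf S$, and let $\sigma,G>0$.
Suppose that all weights $w_k$ and all shares of pairs in $\cE$ are at most $\sigma$, and that each product occurs in at most $G/\sigma$ pairs of $\cE$.
Then
\[
\Zv\ \ge\ \left(1-5(G/F)^{1/3}\right)\Pi(\cE).
\]
\end{lemma}

\begin{proof}
Both lemmas are proved in Appendix~\ref{app:resample}.
\end{proof}

\subsection{Profit Guarantees}

\begin{lemma}
\label{lem:step-lower}
For all integers $L,F,m\ge1$,
\[
\rvS(F,m)\ \ge\ \frac1L\left(1-5\left(\frac{2(m+1)^{1/L}}{F}\right)^{1/3}\right).
\]
\end{lemma}

\begin{proof}
Let $G=2K^{1/L}$, and split the reference plan at level $G^{1-L}$.
It then has at most $K+G^{L-1}\le G^L$ offers.
For $1\le\ell<L$, let $\cE_\ell$ contain the pairs with $G^{-\ell}<s_{jk}\le G^{1-\ell}$.
Let $\cE_L$ contain those with $s_{jk}\le G^{1-L}$.
Each product occurs in at most $G^\ell$ pairs of $\cE_\ell$.
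For $\ell<L$ this holds because its shares sum to $1$, and for $\ell=L$ it follows from the number of offers.
Some $\ell$ has $\Pi(\cE_\ell)\ge\Pi/L$.
Apply Lemma~\ref{lem:color} to this set with $\sigma=G^{1-\ell}$.
\end{proof}

When $F$ is proportional to $m$, the seller can recover either one of two groups of pairs together with part of the other.

\begin{lemma}
\label{lem:linear-lower}
If $m\to\infty$ and $\sqrt m\ll F\le m$, then $\rvS(F,m)\ge\frac12(1+F/m)-o(1)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:linear-lower}.
\end{proof}

\subsection{Matching Instances}

The guarantee of Lemma~\ref{lem:step-lower} abandons all but one of $L$ groups.
The next three lemmas show that this loss cannot be avoided.
All of them use models of the form (\ref{eqn:mixture}).

\begin{lemma}
\label{lem:linear-upper}
For all $F,m\ge1$, we have $\rpQ(F,m)\le\frac12(1+F/m)$.
\end{lemma}

In that instance, $m$ capacitated products must be offered one at a time.
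One further product needs a different price alongside each of them.
To obtain the lower steps, we repeat this conflict at every node of a tree with $L$ levels and $B$ children per node.

\begin{lemma}
\label{lem:points-upper}
Let $L,B\ge2$ be integers with $1+B+\dots+B^{L-1}\le m$.
Then
\[
\rpS(F,m)\ \le\ \frac1L+\frac{(L-1)F}{2B}.
\]
\end{lemma}

\begin{lemma}
\label{lem:vectors-upper}
Let $L,B,D\ge2$ be integers with $1+B+\dots+B^{L-1}\le m$.
Then
\[
\rvQ(F,m)\ \le\ \frac1L+\frac9D+\frac{2LD^52^DF}{B}.
\]
\end{lemma}

\begin{proof}
The three lemmas are proved in Appendices~\ref{app:linear-upper}, \ref{app:points-upper} and~\ref{app:vectors-upper}.
\end{proof}

The two sides combine into the main result.

\begin{theorem}
\label{thm:staircase}
Let $\rho$ be any of $\rvS$, $\rpS$ and $\rvQ$.
Let $m\to\infty$ and $F=F(m)$.
\begin{enumerate}[label=(\alph*)]
\item If $m^{1/L}\ll F\ll m^{1/(L-1)}$ for a fixed integer $L\ge2$, then $\rho(F,m)\to1/L$.
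\item If $\sqrt m\ll F\le m$, then $\rho(F,m)=\frac12(1+F/m)+o(1)$.
\item If $F=m^{o(1)}$, then $\rho(F,m)\to0$.
\end{enumerate}
These statements remain true if the infimum that defines $\rho$ is restricted to finite mixtures of MNL models.
\end{theorem}

\begin{proof}
Suppose that $F\ll m^{1/(L-1)}$, and take $B=\lfloor m^{1/(L-1)}\rfloor-1$.
Then $1+B+\dots+B^{L-1}\le(B+1)^{L-1}\le m$ and $F/B\to0$.
By (\ref{eqn:order}) and Lemmas~\ref{lem:points-upper} and~\ref{lem:vectors-upper}, we have $\limsup\rho\le1/L+9/D$ for every fixed $D$.
Hence $\limsup\rho\le1/L$.
With Lemma~\ref{lem:step-lower} and (\ref{eqn:order}), this proves (a).
In (c), the upper bound applies for every $L$.
Part (b) follows from (\ref{eqn:order}) and Lemmas~\ref{lem:linear-lower} and~\ref{lem:linear-upper}.
The last statement holds because all the upper bounds use models of the form (\ref{eqn:mixture}).
\end{proof}

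\section{Price Points Under Quasilinear Choice}
\label{sec:points}

It remains to determine $\rpQ$.
Under quasilinear choice, prices can be rounded to a geometric grid at little cost.
However, the prices of a product in the reference plan may span an arbitrarily wide range, so no short grid covers them all.
We therefore cut the range at $K$ times the average selling price of the product.
Below the cut, a grid of logarithmic size is enough.
Above the cut, every share is less than $1/K$, and Lemma~\ref{lem:color} applies.
One of the two parts carries half of the profit.

\begin{lemma}
\label{lem:grid}
Let $\varepsilon\in(0,1/2]$.
If $F\ge1+\varepsilon^{-3}\ln(2(m+1)/\varepsilon)$, then $\rpQ(F,m)\ge\frac12-5\varepsilon$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:grid}.
\end{proof}

The logarithm cannot be replaced by anything of smaller order.

\begin{lemma}
\label{lem:log-upper}
For all $F,m\ge1$, we have $\rpQ(F,m)\le26\sqrt{F/\lfloor\log_2(m+1)\rfloor}$.
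\end{lemma}

\begin{proof}
See Appendix~\ref{app:log-upper}.
\end{proof}

\begin{theorem}
\label{thm:points}
Let $m\to\infty$ and $F=F(m)$.
\begin{enumerate}[label=(\alph*)]
\item If $F\ll\log m$, then $\rpQ(F,m)\to0$.
\item If $\log m\ll F\le m$, then $\rpQ(F,m)=\frac12(1+F/m)+o(1)$.
\end{enumerate}
These statements remain true if the infimum is restricted to the finite mixtures of MNL models in $\mathsf Q$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:log-upper} gives (a), and Lemma~\ref{lem:linear-upper} gives the upper bound in (b).
Both use models of the form (\ref{eqn:mixture}).
Along those $m$ with $F\ge m^{2/3}$, the lower bound follows from Lemma~\ref{lem:linear-lower} and (\ref{eqn:order}).
Along the others, $F/m\to0$, and Lemma~\ref{lem:grid} eventually applies for each fixed $\varepsilon$.
\end{proof}

\begin{remark}
Take $F=\lceil\log^2m\rceil$ price points, the model (\ref{eqn:mixture}), and price intervals $[0,\overline x_j]$.
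If all $\beta_j$ are equal, then the seller keeps at least $1/2-o(1)$ of the dynamic pricing profit.
If the $\beta_j$ may differ, then the worst-case fraction tends to zero.
\end{remark}

\section{Random Arrivals}
\label{sec:random}

Fix an instance.
Suppose that $T$ customers arrive one at a time and choose independently, and that the capacities are $Tb_r$.
A policy selects each offer based on the history, and must never exceed a capacity.
Let $V(T)$ be the supremum of the expected profit.
Let $V^{\mathrm{vec}}_F(T)$ and $V^{\mathrm{pt}}_F(T)$ be the suprema over policies that, on every sample path, use at most $F$ price vectors or at most $F$ prices per product.
These prices may be chosen adaptively.
The usual fluid argument \citep{gallego1997} extends to both restrictions.

\begin{theorem}
\label{thm:random}
For each fixed instance and each $F$, as $T\to\infty$,
\[
V(T)/T\to Z,\qquad V^{\mathrm{vec}}_F(T)/T\to\Zv,\qquad V^{\mathrm{pt}}_F(T)/T\to\Zp .
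\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

Thus Table~\ref{tab:results} also describes the stochastic problem, provided that the limit $T\to\infty$ is taken before the worst case over instances.

\section{Conclusion}
\label{sec:conclusion}

We determined how much of the fluid dynamic pricing profit can be guaranteed with few prices on a large network, under stationary substitutable demand and free availability control.
The guarantee climbs through the values $\dots,1/4,1/3,1/2$ as the number of price vectors passes $\dots,m^{1/4},m^{1/3},m^{1/2}$, and then rises linearly in $F/m$.
Neither quasilinear utilities nor free switching among price points changes these limits by itself.
Together, they move the threshold for one half down to $\log m$.

Two questions remain open.
The first is the shape of the transitions.
When $F$ is of order $m^{1/L}$ with $L\ge2$, our bounds place all limit points of the first three ratios in $[1/(L+1),1/L]$, but do not identify them.
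The limit of $\rpQ$ for $F$ of order $\log m$ is also undetermined.
The second question is how the guarantees improve when the number of customer segments is bounded, since our hard instances use a number of segments that grows with $m$.

\newpage
\appendix

\section{Proofs}

\subsection{Proofs of Lemmas \ref{lem:resample} and \ref{lem:color}}
\label{app:resample}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
The weights in Step~3 sum to $W/\max\{1,W\}\le1$.
Before Step~4, offer $k$ sells $\xi_kd_{jk}/(p\max\{1,W\})$ of product $j$.
This is at least the target in Step~4, so Lemma~\ref{lem:thin} applies.
The final sales of product $j$ are at most $\theta_jX_jd_j\le d_j$.
Hence the plan is feasible.

If $p=1$, then $W\le1$ and $X_j=1$, so $\theta_j=1$.
Otherwise, $W$ and $X_j$ have means at most $1$.
Their variances are at most $\sum_kw_k^2/p\le\eta$ and $\sum_{k:(j,k)\in\cE}s_{jk}^2/p\le\eta$.
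Thus $\E(W-1)^+$ and $\E(X_j-1)^+$ are at most $\sqrt\eta$.
Setting one variable $\xi_k$ to $1$ raises each of $W$ and $X_j$ by at most $\eta$.
Since $\theta_j\ge1-(W-1)^+-(X_j-1)^+$, independence gives
\[
\E[\theta_j\mid\xi_k=1]\ \ge\ 1-2(\sqrt\eta+\eta)\ \ge\ 1-4\sqrt\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
We may assume that $G\le F$.
Let $\eta=(G/F)^{2/3}$ and $p=\min\{1,\sigma/\eta\}$, and run Algorithm~\ref{algo:resample}.
The hypotheses of Lemma~\ref{lem:resample} hold.
Independently, give each offer $k$ a uniformly random color from $\{1,\dots,F\}$.
Say that $(j,k)\in\cE$ \emph{collides} if there is a pair $(j,k')\in\cE$ with $k'\ne k$ and $\xi_{k'}=1$ such that $k$ and $k'$ have the same color.

In Step~4, remove product $j$ from offer $k$ unless $(j,k)$ is in $\cE$ and does not collide, and keep the other targets.
By substitutability these targets can still be met, and the plan is still feasible.
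Within one color, each product is now offered at no more than one price.
Prices of absent products do not matter, so all offers of that color can use a single price vector.

Given $\xi_k=1$, the probability that $(j,k)$ collides is at most
\[
\frac G\sigma\cdot\frac pF\ \le\ \frac{G}{\eta F}\ =\ \sqrt\eta .
\]
As $\theta_j\le1$, the expected profit from $(j,k)\in\cE$ is at least $p\cdot(x_j^kd_{jk}/p)(1-5\sqrt\eta)$.
Sum over $\cE$, and choose an outcome whose profit is at least the mean.
\end{proof}

\subsection{Proof of Lemma \ref{lem:linear-lower}}
\label{app:linear-lower}

\begin{proof}
Fix $\eta\in(0,1/16)$.
The error terms below depend only on $\eta$, $F$ and $m$.
Let $p=(1-\eta)F/K$, and split the reference plan at level $\eta p$.
The number $n$ of offers satisfies
\[
n\ \le\ K+\frac1{\eta p}\ =\ (1+o(1))K,
\qquad
np\ \le\ (1-\eta)F+\frac1\eta .
\]
Let $\cE$ be the set of pairs with share at most $\eta p$.
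We build two plans with at most $F$ price vectors each.

For the first plan, run Algorithm~\ref{algo:resample}, and sell nothing if more than $F$ offers are sampled.
By Chebyshev's inequality this happens with probability $o(1)$, also when we condition on $\xi_k=1$.
Lemma~\ref{lem:resample} therefore gives
\begin{equation}
\label{eqn:first}
\Zv\ \ge\ \left(1-4\sqrt\eta-o(1)\right)\left(\Pi(\cE)+p\,\Pi(\cE^c)\right).
\end{equation}

For the second plan, keep the original weights.
Let $F_1=\lfloor(1-\eta)F\rfloor$.
Leave unchanged the $\min\{F_1,n\}$ offers that contribute most to $\Pi(\cE)$.
They account for at least $(p-o(1))\Pi(\cE)$.
Color the other offers independently and uniformly with $F-F_1\ge\eta F$ colors.
In these offers, keep only those pairs of $\cE^c$ that do not share both product and color with another pair of $\cE^c$.
Use Lemma~\ref{lem:thin} to hold their sales at $d_{jk}$.
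The plan is feasible, and each color needs one price vector.
A product occurs in at most $1/(\eta p)$ pairs of $\cE^c$.
So each such pair is lost with probability at most $1/(\eta^2pF)=O(K/F^2)=o(1)$.
Hence
\begin{equation}
\label{eqn:second}
\Zv\ \ge\ (p-o(1))\,\Pi(\cE)+(1-o(1))\,\Pi(\cE^c).
\end{equation}
Averaging (\ref{eqn:first}) and (\ref{eqn:second}) gives $\Zv\ge\left((1-4\sqrt\eta)(1+p)/2-o(1)\right)\Pi$.
Since $p\ge F/m-\eta-o(1)$ and $\eta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Two Tools for the Upper Bounds}

A \emph{design} consists of products $1,\dots,J$, numbers $\overline y>0$ and $\delta\in(0,1]$, resources with capacities, and finitely many segments.
Each product is assigned to at most one resource.
Segment $\tau$ has a mass $q_\tau>0$, a \emph{home product} $j(\tau)$, and a set of \emph{blockers} among the products $i<j(\tau)$.
It has a threshold $a_{\tau i}$ for each product $i$ that is not a blocker.
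Thresholds equal $-1$ unless specified, and they always equal $-1$ for $i>j(\tau)$.

A design and a large number $M$ define an instance as follows.
Prices are written as $x_i=M^iy_i$, with $y_i\in[0,\overline y]$.
A sale of product $i$ uses $M^i$ units of its resource, if it has one.
Segment $\tau$ has probability $\kappa q_\tau M^{-j(\tau)}$, where $\kappa$ normalizes the total to $1$.
Profits, capacities and resource use are all stated in units of $\kappa$.
Put $a_{\tau i}=M^{J+1}$ for blockers.
A customer of segment $\tau$ has utility $\zeta_0$ for leaving and utility
\[
\gamma_i(a_{\tau i}-y_i)+\zeta_i
\]
for product $i$, where $\zeta_0,\dots,\zeta_J$ are independent standard Gumbel variables.
There are two versions, both of the form (\ref{eqn:mixture}).
In the \emph{common} version, $\gamma_i=M^i$, so that $\beta_i=1$ and the model is in $\mathsf Q$.
In the \emph{differentiated} version, $\gamma_i=M^{J+1-i}$.

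Given an offer, let $z_\tau$ be the probability that a customer of segment $\tau$ buys her home product.
Call $\tau$ \emph{eligible} if
\begin{itemize}
\item its home product $j$ is offered with $y_j<a_{\tau j}+\delta$;
\item none of its blockers is offered; and
\item in the differentiated version, no product $i<j(\tau)$ is offered with $y_i\le a_{\tau i}-\delta$.
\end{itemize}

\begin{lemma}
\label{lem:design}
Fix a design and let $M\to\infty$.
The following hold uniformly over all offers.
\begin{enumerate}[label=(\alph*)]
\item The profit is $\sum_\tau q_\tau y_{j(\tau)}z_\tau+o(1)$.
The use of a resource is $\sum_\tau q_\tau z_\tau+o(1)$, where this sum is over the segments whose home products use that resource.
\item If $\tau$ is not eligible, then $z_\tau=o(1)$.
\item If the home product $j$ of $\tau$ is offered with $y_j\le a_{\tau j}-\delta$, and every other offered product $i$ has $y_i\ge a_{\tau i}+\delta$, then $z_\tau=1-o(1)$.
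\end{enumerate}
\end{lemma}

\begin{proof}
The event that some $|\zeta_i|$ exceeds $\sqrt M$ has probability $O(e^{-\sqrt M})$.
Prices and resource requirements are polynomial in $M$, so this event contributes $o(1)$ to every quantity in the lemma.
Assume that it does not occur and that $M$ is large.

In both versions, $M\le\gamma_i\le M^J$.
Hence a product with $y_i\ge a_{\tau i}+\delta$ is worse than leaving, and a product with $y_i\le a_{\tau i}-\delta$ is better than leaving.
This proves (c).
It also shows that no product $i>j(\tau)$ is bought.
Purchases of products $i<j(\tau)$ contribute $O(M^{i-j(\tau)})=o(1)$ to profit and resource use, which proves (a).

For (b), write $j=j(\tau)$.
A failure of the first condition has just been covered.
The home product has utility $O(\gamma_j)=O(M^J)$.
An offered blocker has utility at least $M(M^{J+1}-\overline y)-\sqrt M$, which is larger.
In the differentiated version, a product $i<j$ with $y_i\le a_{\tau i}-\delta$ has utility at least $\delta M\gamma_j-\sqrt M$, which is also larger.
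\end{proof}

We call $q_\tau z_\tau$ the \emph{home sales} of segment $\tau$.
In Appendices~\ref{app:linear-upper}--\ref{app:log-upper}, $o(1)$ refers to $M\to\infty$ with the design fixed.

The second tool concerns the complete $B$-ary tree with $L$ levels.
Leaves have height $0$, and the root has height $L-1$.
For a node $\nu$ of height $h$, let $\omega(\nu):=B^{h-L+1}$ be the fraction of leaves below it.

\begin{lemma}
\label{lem:tree}
Let $u_0(\nu)\ge0$ be numbers with sum at most $1$, and let $u(\nu)$ be their sum over the subtree of $\nu$.
Suppose that each node $\nu$ has a set $T_\nu$ of at most $f$ children and a number $S_\nu$ with
\[
S_\nu\ \le\ \min\Big\{C\omega(\nu),\ \ u_0(\nu)+\sum_{\nu'\in T_\nu}u(\nu')\Big\},
\]
where $C>0$.
Then $\sum_\nu S_\nu\le1+\binom L2fC/B$.
\end{lemma}

\begin{proof}
We show by induction on the height $h$ of $\nu$ that the sum of $S$ over the subtree of $\nu$ is at most $u(\nu)+\binom{h+1}2(fC/B)\,\omega(\nu)$.
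For a leaf, $S_\nu\le u(\nu)$.
Let $h\ge1$.
The subtree of a child has $h$ levels, so by the first bound on $S$ it contributes at most $hC\omega(\nu)/B$.
Use this for the children in $T_\nu$, the induction hypothesis for the other children, and the second bound for $S_\nu$ itself.
The total is at most
\[
u_0(\nu)+\sum_{\nu'\text{ child of }\nu}u(\nu')+\left(h+\binom h2\right)\frac{fC}{B}\,\omega(\nu),
\]
as required.
Apply the result at the root.
\end{proof}

\subsection{Proof of Lemma \ref{lem:linear-upper}}
\label{app:linear-upper}

\begin{proof}
Use the common version with products $1,\dots,m+1$, a number $\Gamma\ge2$, and $\overline y=\Gamma^m$.
Each product $k\le m$ has its own resource, of capacity $1/m+\delta$.
Product $m+1$ uses no resource.
There are two segments for each $k\le m$.
\begin{itemize}
\item The \emph{low} segment $k$ has home product $k$, mass $1$, and home threshold $1+\delta$. Its blockers are all products $i<k$.
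\item The \emph{high} segment $k$ has home product $m+1$, mass $\Gamma^{-k}$, and home threshold $\Gamma^k+\delta$. Its blockers are all products $i\le m$ other than $k$.
\end{itemize}
For each $k$, give weight $1/m$ to the assortment $\{k,m+1\}$ with $y_k=1$ and $y_{m+1}=\Gamma^k$.
By Lemma~\ref{lem:design}, this plan is feasible for large $M$, and $Z\ge2-o(1)$.

Now take a feasible plan with $F$ price points.
Let $u_k$ be the weight of the offers in which $k$ is the first offered product among $1,\dots,m$.
Let $u_0$ be the weight of those that contain none of these products.
In an offer counted by $u_k$, with $k\ge1$, only the two segments with index $k$ can be eligible.
In an offer counted by $u_0$, no low segment is eligible.
Thus the low segment $k$ yields at most $(1+2\delta)\min\{u_k,1/m+\delta\}+o(1)$.

For a price $y$ of product $m+1$, let $k(y)$ be the least $k\ge1$ with $y<\Gamma^k+2\delta$.
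High segments with $k<k(y)$ are not eligible.
Per unit of weight, the high segment $k(y)$ yields at most $1+2\delta$, and those with $k>k(y)$ together yield at most $(1+2\delta)/(\Gamma-1)$.
Let $T$ be the set of values $k(y)$ over the prices used, so that $|T|\le F$.
The profit is at most
\[
(1+2\delta)\left(u_0+\sum_{k\in T}u_k+\frac1{\Gamma-1}+\sum_{k=1}^m\min\Big\{u_k,\frac1m+\delta\Big\}\right)+o(1).
\]
Bound the minimum by $1/m+\delta$ for $k\in T$, and by $u_k$ for $k\notin T$.
The large parenthesis is then at most $1+F/m+F\delta+1/(\Gamma-1)$.
Let $M\to\infty$, and then let $\delta\to0$ and $\Gamma\to\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:points-upper}}
\label{app:points-upper}

\begin{proof}
\emph{The design.}
Use the differentiated version.
List the nodes of the $B$-ary tree with $L$ levels in order of nondecreasing height.
Node $\nu$ has $N$ products and one resource of capacity $\omega(\nu)+\delta$, which they all use.
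Number the products node by node in the listed order.
Let $p_c=1+4c\delta$ for $c=1,\dots,B$, and let $\overline y=p_B$.
The intervals $I_c=(p_c-2\delta,p_c+2\delta)$ are disjoint.

For a product $j$ of an internal node $\nu$, there is a segment $(j,c)$ for each $c=1,\dots,B$.
For a product of a leaf, there is only the segment $(j,1)$.
Segment $(j,c)$ has home product $j$, mass $1/N$, and home threshold $p_c+\delta$.
Its threshold for each earlier product of the same node is $p_c-\delta$.
Its blockers are all products of earlier nodes, except that for internal $\nu$ we exclude the subtree of the $c$th child of $\nu$.

\emph{A dynamic plan.}
For each leaf, offer all products on its path to the root.
At an internal node, set $y_j=p_c$, where the path passes through the $c$th child.
At the leaf, set $y_j=p_1$.
Lemma~\ref{lem:design}(c) applies to the corresponding segments $(j,c)$.
All other segments of the internal nodes on the path are blocked by the products of the leaf.
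So each node on the path has home sales $1+o(1)$, at prices $y_j\ge1$.
Giving equal weight to all leaves is feasible for large $M$, and shows that $Z\ge L-o(1)$.

\emph{Plans with $F$ price points.}
The \emph{base} of a nonempty offer is the first node with an offered product.
Given a feasible plan, let $u_0(\nu)$ be the weight of the offers with base $\nu$, and define $u(\nu)$ as in Lemma~\ref{lem:tree}.
By the choice of blockers, a segment $(j,c)$ of node $\nu$ can be eligible only if the base is $\nu$ or lies in the subtree of the $c$th child of $\nu$.

An eligible segment $(j,c)$ has $y_j<p_c+2\delta$.
If also $y_j\le p_c-2\delta$, then no later segment $(j',c)$ of the same node is eligible.
Hence, in any offer, all but at most $B$ of the eligible segments $(j,c)$ of a node satisfy $y_j\in I_c$.

Consider the segments of a fixed product $j$ that are eligible with $y_j\in I_c$.
There is at most one in each offer.
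Moreover, the prices of $j$ meet at most $F$ of the intervals $I_c$.
Let $T_\nu$ consist of the $\min\{F,B\}$ children of $\nu$ with the largest values of $u$, and let $T_\nu=\varnothing$ for a leaf.
Averaging over the $N$ products, the home sales of node $\nu$ are at most
\[
u_0(\nu)+\sum_{\nu'\in T_\nu}u(\nu')+\frac BN+o(1).
\]
By the resource constraint, they are also at most $\omega(\nu)+\delta+o(1)$.
Let $n_0$ be the number of nodes.
Lemma~\ref{lem:tree}, with $f=F$ and $C=1$, gives
\[
\Zp\ \le\ (1+4B\delta)\left(1+\binom L2\frac FB+n_0\Big(\delta+\frac BN\Big)\right)+o(1).
\]
Divide by $Z\ge L-o(1)$.
Let $M\to\infty$, and then let $N\to\infty$ and $\delta\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:vectors-upper}}
\label{app:vectors-upper}

\begin{proof}
\emph{The design.}
Use the common version with $\overline y=2^D$, on the $B$-ary tree with $L$ levels.
Node $\nu$ has one resource, of capacity $\omega(\nu)$.
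It has one product $j$ for each map $c_j$ from the leaves below $\nu$ to $\{1,\dots,D^2\}$, where a leaf counts as being below itself.
These products use the resource of $\nu$, and $N_\nu$ denotes their number.
Number all products in order of nondecreasing height.
The \emph{support} of $j$ is the set of leaves $k$ below $\nu$ with $c_j(k)\le D$.

For each $k$ in the support of $j$, there is a segment $(j,k)$.
It has home product $j$, mass $D2^{-c_j(k)}/N_\nu$, and home threshold $2^{c_j(k)}+\delta$.
Its blockers are the products $i<j$ whose supports do not contain $k$.

Write $\E_\nu$ for the average over the products $j$ of node $\nu$.
Under this average, the variables $c_j(k)$ are independent and uniform.
In particular, each leaf below $\nu$ is in the support with probability $1/D$.

\emph{A dynamic plan.}
For a leaf $k$, offer all products whose supports contain $k$, with $y_j=2^{c_j(k)}$.
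Lemma~\ref{lem:design}(c) applies to the segments $(j,k)$.
Every other segment of an offered product is blocked by a product of the leaf $k$.
Each node above $k$ thus earns $1+o(1)$ from home sales, and uses at most $1/2+o(1)$ of its resource.
Giving equal weight to all leaves is feasible for large $M$, so $Z\ge L-o(1)$.

\emph{An arbitrary offer.}
For a leaf $k$, let $e(k)$ be the first offered product whose support does not contain $k$, or $\infty$ if there is none.
Order the leaves as $k_1,k_2,\dots$ so that $e$ is nonincreasing, and call $k_1$ the \emph{leader} of the offer.
If $(j,k_i)$ is eligible, then $j$ is offered and $e(k_i)>j$.
Hence the support of $j$ contains all of $k_1,\dots,k_i$.
Such products lie at the $L$ nodes above $k_1$, and form a fraction at most $D^{-i}$ of the products of each node.
An eligible segment of node $\nu$ yields at most $(1+\delta)D/N_\nu\le2D/N_\nu$.
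So the eligible segments of all leaves other than the leader yield at most
\[
L\cdot2D\sum_{i\ge2}D^{-i}\ \le\ \frac{4L}{D}.
\]

Define $g(y,c):=y2^{-c}$ if $c\le D$ and $y<2^c+2\delta$, and $g(y,c):=0$ otherwise.
Then
\begin{equation}
\label{eqn:g}
g(y,c)\ \le\ 1+\delta\ \le\ 2,
\qquad
\sum_cg(y,c)\ \le\ 4 .
\end{equation}
If an offer has price vector $y$ and a leader $k$ below $\nu$, then the eligible segments $(j,k)$ of node $\nu$ yield at most
\begin{equation}
\label{eqn:mu}
\mu_\nu(y,k)\ :=\ D\,\E_\nu\big[g(y_j,c_j(k))\big]\ \le\ 1+\delta .
\end{equation}

Given a feasible plan, let $u_k$ be the weight of the offers with leader $k$, and let $u(\nu)$ be the sum of $u_k$ over the leaves below $\nu$.
Let $R_\nu$ be the profit from home sales at node $\nu$ to eligible segments of the leaders.
The preceding estimate and the resource constraints give
\begin{equation}
\label{eqn:leader}
\text{profit}\ \le\ \sum_\nu R_\nu+\frac{4L}D+o(1),
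\qquad
R_\nu\ \le\ 2^D\omega(\nu)+o(1).
\end{equation}

\emph{A price vector suits few leaves.}
Fix $\nu$ and $y$.
For $c\le D$ and a leaf $k$ below $\nu$, let
\[
\chi_{kc}\ :=\ \E_\nu\Big[g(y_j,c)\big(\mathbf 1(c_j(k)=c)-D^{-2}\big)\Big].
\]
By (\ref{eqn:g}), we have $\mu_\nu(y,k)\le4/D+D\sum_{c\le D}\chi_{kc}$.
For fixed $c$, the centered indicators of different leaves are orthogonal, and their squared norms are at most $D^{-2}$.
Bessel's inequality gives $\sum_k\chi_{kc}^2\le4D^{-2}$.
So at most $4D^4$ leaves have $\chi_{kc}>D^{-3}$.
Taking the union over $c\le D$, at most $4D^5$ leaves have $\mu_\nu(y,k)>5/D$.

\emph{Plans with $F$ price vectors.}
Let $\Lambda_\nu$ be the set of leaves $k$ below $\nu$ with $\mu_\nu(y,k)>5/D$ for some price vector $y$ of the plan.
Then $|\Lambda_\nu|\le4D^5F$.
By (\ref{eqn:mu}) and (\ref{eqn:leader}),
\[
R_\nu\ \le\ \frac5D\,u(\nu)+(1+\delta)S_\nu+o(1),
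\qquad
S_\nu\ :=\ \min\Big\{2^D\omega(\nu),\sum_{k\in\Lambda_\nu}u_k\Big\}.
\]
Apply Lemma~\ref{lem:tree} with $u_0(k)=u_k$ at leaves and $u_0=0$ elsewhere.
Take for $T_\nu$ the children whose subtrees meet $\Lambda_\nu$, so that $f=4D^5F$ and $C=2^D$.
Since $\sum_\nu u(\nu)\le L$, we obtain
\[
\Zv\ \le\ \frac{9L}D+(1+\delta)\left(1+\binom L2\frac{4D^52^DF}{B}\right)+o(1).
\]
Divide by $Z\ge L-o(1)$.
Let $M\to\infty$, and then let $\delta\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:log-upper}}
\label{app:log-upper}

\begin{proof}
Let $L=\lfloor\log_2(m+1)\rfloor$.
The claim is trivial if $L=1$.
Otherwise, use the design of Appendix~\ref{app:vectors-upper} with $B=2$ and $D=\lceil\sqrt{FL}\rceil\ge2$.
It has $2^L-1\le m$ resources, and $Z\ge L-o(1)$.

Take a feasible plan with $F$ price points.
Let $g_j(c)$ be the maximum of $g(y,c)$ over the prices $y$ used for product $j$.
By (\ref{eqn:g}) and (\ref{eqn:mu}), we have $g_j(c)\le2$, $\sum_cg_j(c)\le4F$, and
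\begin{equation}
\label{eqn:menu}
R_\nu\ \le\ \sum_{k\text{ below }\nu}u_k\,D\,\E_\nu\big[g_j(c_j(k))\big].
\end{equation}
Call a leaf $k$ below $\nu$ \emph{large} at $\nu$ if $u_k>2^D\omega(\nu)$, \emph{small} if $u_k\le D^{-3}\omega(\nu)$, and \emph{medium} otherwise.

For nodes with a large leaf, use the capacity bound in (\ref{eqn:leader}).
The numbers $2^D\omega(\nu)$ at the nodes where $k$ is large are distinct powers of two below $u_k$, so their sum is at most $2u_k$.
All nodes with a large leaf therefore contribute at most $2+o(1)$.

For the other nodes, use (\ref{eqn:menu}).
A medium leaf contributes at most $2u_k$ to it.
A leaf is medium at no more than $D+3\log_2D+1\le3D$ nodes.
So medium leaves contribute at most $6D$ in total.

For $c\le D$, let $U_{jc}$ be the sum of $u_k$ over the leaves $k$ that are small at $\nu$ and have $c_j(k)=c$.
Under $\E_\nu$, its mean is at most $D^{-2}u(\nu)$, and its variance is at most $D^{-5}\omega(\nu)u(\nu)$.
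The expected maximum of the $D$ deviations from the mean is at most the square root of the sum of the variances.
Thus small leaves contribute at most
\[
4FD\,\E_\nu\Big[\max_{c\le D}U_{jc}\Big]\ \le\ \frac{4F}{D}\left(u(\nu)+\sqrt{\omega(\nu)u(\nu)}\right)
\]
to (\ref{eqn:menu}).
By the Cauchy--Schwarz inequality, these terms sum to at most $8F/D$ on each level.

Substituting in (\ref{eqn:leader}) gives
\[
\Zp\ \le\ \frac{(8F+4)L}{D}+6D+2+o(1)\ \le\ \frac{12FL}{D}+7D+o(1)\ \le\ 26\sqrt{FL}+o(1).
\]
Divide by $Z\ge L-o(1)$, and let $M\to\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:grid}}
\label{app:grid}

\begin{proof}
Split the reference plan at level $1/K$, so that it has at most $2K$ offers.
Let $\hat x_j:=\sum_ks_{jk}x_j^k$ be the average selling price of product $j$.
Let $\cE$ be the set of pairs with $x_j^k>K\hat x_j$.
Their shares are less than $1/K$.
The hypothesis implies $F\ge2\varepsilon^{-3}$.
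So Lemma~\ref{lem:color}, with $\sigma=1/K$ and $G=2$, gives
\begin{equation}
\label{eqn:high}
\Zp\ \ge\ \Zv\ \ge\ \Pi(\cE)-5\varepsilon\Pi .
\end{equation}

To recover $\cE^c$, give product $j$ the price points $K\hat x_j(1-\varepsilon^3)^i$, $i=0,\dots,F-1$, omitting any that exceed $\overline x_j$.
The smallest of them is at most $\varepsilon\hat x_j/2$.
Consider the linear program that maximizes profit over mixtures of offers with these prices, subject to selling at most $d_j$ of each product $j$.
Its value is at most $\Zp$.
By linear programming duality, this value equals
\begin{equation}
\label{eqn:dual}
\sum_j\lambda_jd_j+\max_{(\A,x)}\sum_j(x_j-\lambda_j)P_j^{\A}(x)
\end{equation}
for some $\lambda\ge0$, where the maximum is over the offers with these prices.

Let $\mu_{jk}:=x_j^k-\lambda_j$.
Call a pair in $\cE^c$ \emph{retained} if $\mu_{jk}\ge\varepsilon\max\{x_j^k,\hat x_j\}$.
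Modify offer $k$ by keeping only the products of its retained pairs, and by charging for each the largest price point that does not exceed $x_j^k-\varepsilon\mu_{jk}$.
This target lies between $\varepsilon\hat x_j/2$ and $K\hat x_j$.
So the price point exists, and it is below the target by at most $\varepsilon^3x_j^k\le\varepsilon^2\mu_{jk}$.
The resulting discount $\Delta_{jk}$ satisfies
\[
0\ <\ \varepsilon\mu_{jk}\ \le\ \Delta_{jk}\ \le\ \varepsilon(1+\varepsilon)\mu_{jk}.
\]
In particular, every product of the modified offer has a nonnegative margin over $\lambda$.

Suppose that a customer bought product $j$ under the original offer $k$, and that $(j,k)$ is retained.
Product $j$ now gives her positive utility, so she buys some product $i$ of the modified offer.
Her two choices imply
\[
v_j-x_j^k\ \ge\ v_i-x_i^k,
\qquad
v_i-x_i^k+\Delta_{ik}\ \ge\ v_j-x_j^k+\Delta_{jk}.
\]
Hence $\Delta_{ik}\ge\Delta_{jk}$, and so $\mu_{ik}\ge\mu_{jk}/(1+\varepsilon)$.
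The margin on her new purchase is
\[
\mu_{ik}-\Delta_{ik}\ \ge\ \Big(\frac1{1+\varepsilon}-\varepsilon\Big)\mu_{jk}\ \ge\ (1-2\varepsilon)\mu_{jk}.
\]
The maximum in (\ref{eqn:dual}) is nonnegative, and $\sum_kw_k\le1$.
So it is at least the $w$-weighted sum of the values of the modified offers.
Therefore
\[
\Zp\ \ge\ (1-2\varepsilon)\sum_{(j,k)\in\cE^c}d_{jk}\Big(\lambda_j+\mu_{jk}\mathbf 1\big((j,k)\text{ is retained}\big)\Big).
\]
The last parenthesis equals $x_j^k$ for a retained pair, and is at least $x_j^k-\varepsilon(x_j^k+\hat x_j)$ for any other pair.
Since $\sum_jd_j\hat x_j=\Pi$, it follows that
\begin{equation}
\label{eqn:low}
\Zp\ \ge\ (1-2\varepsilon)\left(\Pi(\cE^c)-2\varepsilon\Pi\right)\ \ge\ \Pi(\cE^c)-4\varepsilon\Pi .
\end{equation}
Averaging (\ref{eqn:high}) and (\ref{eqn:low}) gives $\Zp\ge(\frac12-5\varepsilon)\Pi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}
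\label{app:random}

\begin{proof}
Let $Z^*$ be any of $Z$, $\Zv$ and $\Zp$, and consider the corresponding class of policies.
Let $\overline\phi=\max_{r,j}\phi_{rj}$.

For the upper bound, fix a policy, and form the random plan that gives weight $1/T$ to each of the $T$ offers shown.
This plan satisfies the restriction on prices, and its expected objective value is the expected profit of the policy per customer.
Its use of resource $r$ differs from the realized use per customer by an average $Y_r$ of $T$ martingale differences, with $\E|Y_r|\le\overline\phi/\sqrt T$.
The realized use per customer is at most $b_r$.
So the plan becomes feasible when its weights are divided by $1+\sum_r|Y_r|/b_r$.
The expected profit per customer is therefore at most $(1+O(T^{-1/2}))Z^*$.

For the lower bound, fix a feasible plan that satisfies the restriction, and fix $\varepsilon\in(0,1)$.
Show offer $k$ to $\lfloor(1-\varepsilon)w_kT\rfloor$ customers.
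Close all products as soon as some resource has fewer than $\overline\phi$ units left.
Without this closing rule, the expected use of resource $r$ would be at most $(1-\varepsilon)Tb_r$.
By the law of large numbers, the rule is thus invoked with probability tending to zero.
Prices are bounded, so the expected profit per customer tends to $1-\varepsilon$ times the value of the plan.
Take the supremum over plans and let $\varepsilon\to0$.
\end{proof}

\end{document}
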